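# Polylogarithmic Bounds for the Egalitarian Price of Anarchy in Metric Transportation Games with Planned Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transportation game of Fotakis, Gourvès, and Monnot, each of $m$ buses collects its passengers in a fixed order, and each passenger takes the bus that gives her the shortest ride to a common destination. We ask how efficient the equilibria can be if the operator chooses these orders, knowing the metric on the $n\ge m$ stops but not which stops will have a passenger. When the social cost is the longest route, we show that every metric admits orders with two guarantees for every set of passengers. All pure and mixed Nash equilibria are within a factor $O(\log^5 n)$ of the optimum, and all subgame perfect equilibria, for any order of moves, are within a factor $n^{o(1)}$. If only $q$ distinct orders may be used, both bounds grow by a factor $m/q$, which is unavoidable when $n\ge m^3$. Finally, we give metrics on which no choice of orders achieves a constant ratio, and metrics on which the ratio stays polynomial for the total length of the routes and for the sum of the passengers' costs.

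**Keywords:** Transportation games, Price of Anarchy, Subgame perfect equilibrium, Universal tours, Selectors

## 1. Introduction

A company that runs shuttles to an airport knows its stops long before it knows who will travel on a given day. A simple way to operate is to give each driver a fixed list of the stops and let the driver skip those where nobody has booked that shuttle. The passengers then book whichever shuttle suits them best.

Fotakis et al. [7] modeled this situation as a *transportation game*, in which every bus follows a permutation of the players and takes shortcuts. The loss caused by selfish choices is measured by the *Price of Anarchy* (PoA), the worst ratio between the social cost of a Nash equilibrium and the optimal social cost. For metric instances with $n$ players and $m$ buses, they showed that the PoA is $2\lceil n/m\rceil-1$ for the egalitarian function $E$, the length of the longest route. For the total length $D$ of the routes, it can reach $n$.

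Da Silva et al. [14] added the function $U$, the sum of the players' costs, and studied the game in which the players choose one after another. The corresponding measure is the *Sequential Price of Anarchy* (SPoA) of Paes Leme et al. [11], which uses subgame perfect equilibria. They proved that $\mathrm{SPoA}(E)=2n-1$, even with as many buses as players.

In these bounds the permutations are part of a worst-case input. Yet they are the part of the game that the operator controls, and so we ask:

*How efficient can the equilibria be made by choosing the permutations well, before it is known which players will show up?*

We keep the rules of the game unchanged. In particular, there are no payments, and no bus waits or refuses a passenger.

The question belongs to the study of coordination mechanisms [3]. The assumption that the designer knows the metric but not the players is taken from Christodoulou and Sgouritsa [4], who used it for network cost sharing. Scheduling games in which each machine has its own given priority list were analyzed by Ravindran Vijayalakshmi et al. [13].

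With a single bus there is no game, and our question becomes the *universal traveling salesman problem*, where a ratio $O(\log^2 n)$ is achievable [8]. With many buses, a good universal tour is not enough. If all buses follow it, selfish passengers can draw the entire fleet through every neighborhood.

### 1.1. Main Contributions

Let $n$ be the number of stops, that is, of potential players, and let $2\le m\le n$. Our main result (Corollary 4.6) is that every metric admits permutations such that, whichever players show up,
$$\mathrm{PoA}(E)=O(\log^5 n)\qquad\text{and}\qquad \mathrm{SPoA}(E)\le 2^{O(\sqrt{\log n\log\log n})}.$$
For tree metrics the bounds are $O(\log^3 n)$ and $2^{O(\sqrt{\log n})}$. The first bound also covers mixed equilibria, which matters because pure ones need not exist [7]. The second holds for every order of moves and every way of breaking ties. Both hold against an optimum that may redesign the routes after seeing the players.

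We also determine how much is lost when only $q$ distinct permutations may be used. For $n\ge m^3$, the best guarantee is $m/q$, up to a factor polylogarithmic in $n$ for the PoA and a factor $n^{o(1)}$ for the SPoA. Finally, no constant guarantee is possible for $E$, and no subpolynomial guarantee valid for all $m$ is possible for $D$ or $U$.

Table 1 summarizes the lower (LB) and upper (UB) bounds. Section 3 proves the lower bounds, and Section 4 constructs the permutations for $E$.

| Function | LB for PoA and SPoA | UB for PoA | UB for SPoA |
|---|---|---|---|
| $D$ | $m$ (Prop. 3.2) | $O(m\log^2 n)$ (Prop. 3.2) | $O(m\log^2 n)$ (Prop. 3.2) |
| $E$, with $q$ permutations | $2\lfloor m/q\rfloor-1$ if $n\ge m^3$ (Prop. 3.4) | $O(\frac mq\log^5 n)$ (Cor. 4.6) | $\frac mq\, n^{o(1)}$ (Cor. 4.6) |
| $E$ | $\Omega(\sqrt{\log n/\log\log n})$ if $\log n\le m\le n^{1/4}$ (Prop. 3.6) | $O(\log^5 n)$ (Cor. 4.6) | $n^{o(1)}$ (Cor. 4.6) |
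| $U$ | $\Omega((n/m^2)^{1/3})$ if $n\ge 2m^2$ (Prop. 3.7) | $2\frac nm+1$ [14] | $2n-1$ [14] |

*Table 1: Inefficiency of equilibria under the best permutations for the worst metric on $n$ stops.*

## 2. Model and Notation

A *network* consists of a set $N$ of $n$ stops, a destination $t$, and a symmetric distance $d$ on $N\cup\{t\}$ that satisfies the triangle inequality. As in [14], distinct stops may be at distance zero. There are $m$ buses, with $2\le m\le n$. We write $\log$ for the binary logarithm.

### 2.1. Transportation Games with a Plan

A *plan* $\Pi$ gives each bus a permutation of $N$. It is a *$q$-plan*, for $1\le q\le m$, if it uses at most $q$ distinct permutations.

We read every route backwards, starting at $t$. Thus we write $x\prec_j y$, and say that $x$ *precedes* $y$ on bus $j$, if the permutation of bus $j$ picks up $x$ later than $y$. For $A\subseteq N$, let $\ell_j(A)$ be the length of the path that starts at $t$ and visits $A$ in the order $\prec_j$. By the triangle inequality, $\ell_j$ is monotone under inclusion.

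After the plan is fixed, a set $S\subseteq N$ of players shows up. An *outcome* $\sigma$ assigns a bus $\sigma_x$ to each $x\in S$. If $\sigma_x=j$, the cost of $x$ is
$$c_x(\sigma)=\ell_j(\{y\in S:\ \sigma_y=j,\ y\preceq_j x\}).$$
The social cost functions are
$$D(\sigma)=\sum_{j=1}^m\ell_j(\sigma^{-1}(j)),\qquad E(\sigma)=\max_{x\in S}c_x(\sigma),\qquad U(\sigma)=\sum_{x\in S}c_x(\sigma).$$

In the simultaneous game, an outcome is a (pure) *Nash equilibrium* if no player gains by changing her bus. In a *mixed* equilibrium the players randomize independently, and each minimizes her expected cost.

In the sequential game, the players move in a given order with full information. A strategy profile is a *subgame perfect equilibrium* (SPE) if, after every sequence of earlier moves, the player to move chooses a best bus given the strategies of the later players.

**Definition 2.1.** For $f\in\{D,E,U\}$, $\mathrm{PoA}(f,\Pi)$ is the largest value of $f(\sigma)/\min_{\sigma'}f(\sigma')$ over all nonempty $S\subseteq N$ and all Nash equilibria $\sigma$ for $S$, where $0/0=1$. Likewise, $\mathrm{SPoA}(f,\Pi)$ is the largest such ratio over all $S$, all orders of moves, and all SPE outcomes $\sigma$.

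Let $f^*(S)$ be the minimum of $f$ over all outcomes of *all* plans. Our upper bounds are proved against $f^*(S)$, and our lower bounds against an outcome of the given plan. Hence all results hold with either benchmark.

**Example 2.1.** If $S$ is known in advance, the problem is trivial for $E$ and $U$. Take optimal routes, and let $\prec_j$ begin with the $j$-th of them. A player who takes her optimal bus then pays at most her cost in the optimum, whatever the others do. So every Nash equilibrium and every SPE for this $S$ is optimal. The difficulty is to serve all sets $S$ with one plan.

### 2.2. Master Orders

Let $\tau(A)$ be the length of a shortest closed tour through $A\cup\{t\}$. The function $\tau$ is monotone, and
$$\tau(A\cup B)\le\tau(A)+\tau(B),\qquad \tau(A)\le 2\ell_j(A). \tag{1}$$

Given a linear order on $N$, let $\ell(A)$ be the length of the path from $t$ through $A$ in this order. We call it a *master order of stretch* $\rho\ge1$ if
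$$\ell(A)\le\rho\,\tau(A)\qquad\text{for all }A\subseteq N. \tag{2}$$
Every order satisfies (2) with $\rho=n$, so we assume $\rho\le n$.

Gupta et al. [8] proved that every metric on $n$ points has a cyclic order whose restriction to any subset is a tour of length $O(\log^2 n)$ times the optimum for that subset. Applying this to $N\cup\{t\}$, with coincident points listed consecutively, and cutting the cycle at $t$ gives $\rho=O(\log^2 n)$. In the Euclidean plane one can take $\rho=O(\log n)$ [12]. In a tree metric, a depth-first order from $t$ has $\rho=1$.

## 3. Inefficiency That No Plan Avoids

Here we prove the lower bounds of Table 1. A lower bound persists when stops are added to the network, because the new stops need not belong to $S$. It therefore suffices to use at most $n$ stops.

### 3.1. Star Instances

The network $G(a,b)$ has $a$ *clusters* of $b$ stops each. Every stop is at distance $1$ from $t$. Two stops are at distance $0$ if they share a cluster, and at distance $2$ otherwise. This is a tree metric. All our bad equilibria have the following form.

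**Lemma 3.1.** *Let $Y_1,\dots,Y_K$ be nonempty sets of stops of $G(a,b)$ such that no cluster meets two of them. Let $\sigma$ be an outcome for $S=Y_1\cup\dots\cup Y_K$ such that:*

1. *for $i<K$, every bus $j$ carries exactly one player $y_{i,j}$ of $Y_i$, and $y_{i,j}\prec_j z$ for all $z\in Y_{i+1}\cup\dots\cup Y_K$;*
2. *players of $Y_K$ who share a bus also share a cluster.*

*Then every player of $Y_i$ pays $2i-1$, and $\sigma$ is a Nash equilibrium. It is also an SPE outcome when the players move in the order $Y_1,\dots,Y_K$.*

*Proof.* Let $x\in Y_i$, and suppose that the players of $Y_1,\dots,Y_{i-1}$ act as in $\sigma$. Whichever bus $j$ she takes, the players $y_{1,j},\dots,y_{i-1,j}$ ride it and precede her. Her route then meets at least $i$ clusters, so she pays at least $2i-1$ regardless of the remaining choices. In $\sigma$ she pays exactly $2i-1$. Hence $\sigma$ is a Nash equilibrium.

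In the sequential game, prescribe $\sigma$ as long as nobody has deviated, and an arbitrary SPE in each subgame entered by a first deviation. By the same bound, no first deviation is profitable. ∎

### 3.2. Function D

For $D$, an instance from [14], with its small distances set to zero, already defeats every plan.

**Proposition 3.2.** *On $G(1,m)$, every plan has $\mathrm{PoA}(D,\Pi)\ge m$ and $\mathrm{SPoA}(D,\Pi)\ge m$. On any network, both ratios are at most $2\rho m$ if all buses use a master order of stretch $\rho$.*

*Proof.* Apply Lemma 3.1 with $K=1$ and one player on each bus. This outcome has $D=m$, whereas putting everybody on one bus gives $D=1$. For the upper bound, (1) and (2) show that every outcome satisfies $D(\sigma)\le m\,\ell(S)\le m\rho\,\tau(S)\le2\rho m\,D^*(S)$. ∎

### 3.3. Function E

Given some linear orders on a set $C$, we say that $T\subseteq C$ *dominates* $c\in C\setminus T$ if, in each of the orders, some element of $T$ comes before $c$. We first show that small dominating sets produce bad equilibria.

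**Lemma 3.3.** *Let $a_1,\dots,a_K\ge1$ and $a_{K+1}\ge0$ be integers. Suppose that, for each $i\le K$, any $q$ linear orders on a set of at least $a_i$ elements admit a nonempty set of size at most $m/K$ that dominates at least $a_{i+1}$ elements. Then every $q$-plan on $G(a_1,Kqm)$ has $\mathrm{PoA}(E,\Pi)\ge2K-1$ and $\mathrm{SPoA}(E,\Pi)\ge2K-1$.*

*Proof.* We build $Y_1,\dots,Y_K$ in $K$ rounds. Round $i$ starts with a set $C_i$ of at least $a_i$ clusters, each having at least $(K-i+1)qm\ge m$ *available* stops. Initially, $C_1$ contains all clusters and all stops are available.

In round $i$, each bus $j$ orders $C_i$ by the position in $\prec_j$ of each cluster's $m$-th available stop. This gives at most $q$ distinct orders. Choose a nonempty $T_i\subseteq C_i$ of size at most $m/K$ that dominates a set $C_{i+1}$ of at least $a_{i+1}$ clusters.

For $j=1,\dots,m$, take the cluster of $T_i$ that bus $j$ ranks first. Among its first $m$ available stops in $\prec_j$, choose a stop $y_{i,j}$ different from $y_{i,1},\dots,y_{i,j-1}$. Let $Y_i=\{y_{i,1},\dots,y_{i,m}\}$.

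Now, for each cluster of $C_{i+1}$ and each permutation of the plan, mark the first $m$ available stops of the cluster. Then make all marked stops unavailable. Each cluster loses at most $qm$ stops. By domination, $y_{i,j}$ precedes on bus $j$ every stop that is still available in $C_{i+1}$.

The sets $T_i$ are disjoint, so Lemma 3.1 applies to the outcome that puts each $y_{i,j}$ on bus $j$. This outcome has $E=2K-1$. The players occupy at most $\sum_i|T_i|\le m$ clusters, and giving each cluster its own bus yields $E=1$. ∎

**Proposition 3.4.** *On $G(m,m^2)$, which has $m^3$ stops, every $q$-plan has $\mathrm{PoA}(E,\Pi)$ and $\mathrm{SPoA}(E,\Pi)$ at least $2\lfloor m/q\rfloor-1$.*

*Proof.* Let $K=\lfloor m/q\rfloor$ and $a_i=m-(i-1)q$. The first elements of $q$ orders form a set of size at most $q\le m/K$ that dominates all other elements. Since $Kqm\le m^2$, the result follows from Lemma 3.3. ∎

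When all $m$ permutations differ, we cannot afford the first element of every order. However, a small set still dominates a fraction of the elements that depends only on $K$.

**Lemma 3.5.** *Let $K\ge1$ be an integer, $m\ge8K^2$, and $H=(4K)^{8K}$. For any $m$ linear orders on a set $C$ with $|C|\ge4Hm$, some set of size at most $m/K$ dominates at least $|C|/(4H)$ elements.*

*Proof.* Let $a=\lfloor m/(2K)\rfloor$. For $Q\subseteq C$ of size $a$ and $c\notin Q$, let $B(c)$ be the set of orders in which $c$ comes before all of $Q$. If $Q$ and $c$ are chosen uniformly at random, the expected size of $B(c)$ is $m/(a+1)<2K$. By averaging and Markov's inequality, we can fix $Q$ so that $|B(c)|\le4K$ for at least half of the elements $c\notin Q$.

Since $\lfloor m/(8K^2)\rfloor\ge m/(16K^2)$, we can split the orders into $16K^2$ groups, possibly empty, of size at most $m/(8K^2)$. A set of at most $4K$ orders lies in a union of $4K$ groups, and there are at most $(16K^2)^{4K}=H$ such unions. Hence some union $J$, of size at most $m/(2K)$, contains $B(c)$ for at least $(|C|-a)/(2H)$ elements $c\notin Q$.

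Let $T$ consist of $Q$ and the first element of each order in $J$. Then $|T|\le m/K$, and $T$ dominates every $c\notin T$ with $B(c)\subseteq J$. The number of these elements is at least
$$\frac{|C|-a}{2H}-|J|\ \ge\ \frac{|C|}{2H}-m\ \ge\ \frac{|C|}{4H}.\qquad∎$$

**Proposition 3.6.** *If $\log n\le m\le n^{1/4}$, there is a tree metric with at most $n$ stops on which every plan has $\mathrm{PoA}(E,\Pi)$ and $\mathrm{SPoA}(E,\Pi)$ in $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Suppose that $m\ge 8K^2$. By Lemma 3.5, we may apply Lemma 3.3 with $q=m$ and $a_i=m(4H)^{K+1-i}$. This gives the ratio $2K-1$ on a network with
$$Km^3(4H)^K\le n^{3/4}\,2^{O(K^2\log (2K))}$$
stops. Take $K=\lfloor\gamma\sqrt{\log n/\log\log n}\rfloor$ for a small constant $\gamma>0$. For large $n$, we have $8K^2\le\log n\le m$, and the network has at most $n$ stops. ∎

### 3.4. Function U

For $U$, it is enough to find one cluster that every bus places after many others, and to fill it with players.

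**Proposition 3.7.** *If $n\ge2m^2$, there is a tree metric with at most $n$ stops on which every plan has $\mathrm{PoA}(U,\Pi)$ and $\mathrm{SPoA}(U,\Pi)$ in $\Omega((n/m^2)^{1/3})$.*

*Proof.* Let $K=\lfloor(n/(2m^2))^{1/3}\rfloor$. The network $G(Km+1,mK^2)$ has at most $n$ stops. For $i=1,\dots,K$ and, within each $i$, for $j=1,\dots,m$, let $y_{i,j}$ be the $\prec_j$-first stop among the clusters that contain no previously chosen stop. Let $Y_i=\{y_{i,1},\dots,y_{i,m}\}$, and let $Y_{K+1}$ be the one cluster that remains.

Put $y_{i,j}$ on bus $j$ and all of $Y_{K+1}$ on bus $1$. By Lemma 3.1, this is a Nash equilibrium and an SPE outcome, and it has $U\ge mK^2(2K+1)$.

Alternatively, reserve bus $1$ for $Y_{K+1}$ and spread the other $Km$ players evenly over the remaining buses. Each of these buses gets at most $2K$ players, who pay less than $4K$ each. This outcome has $U\le5mK^2$, so the ratio is at least $(2K+1)/5$. ∎

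## 4. A Plan for Function E

We now construct the plan for our main result. Each bus gets a *zone*, which it places at the start of $\prec_j$. The zones are chosen so that any set of players splits into a few layers with the following property: every player has a bus on which she is preceded only by earlier layers and by one group that is cheap to visit. We then bound the equilibrium costs layer by layer.

Throughout this section, we fix a master order of stretch $\rho$.

### 4.1. Zones and Layers

A set $F$ *isolates* an element $a$ of a set $A$ if $F\cap A=\{a\}$. The next lemma is a standard existence result for *selectors* [6, 9]. We include the proof for the parameters that we need.

**Lemma 4.1.** *Let $k\ge2$ and $s\ge1$ be integers, and let $X$ have at most $n$ elements. There is a family of at most $256ks\lceil\ln n\rceil$ subsets of $X$ such that, for every nonempty $A\subseteq X$ with $|A|\le s$, fewer than $|A|/(2k)$ elements of $A$ are isolated by no set of the family.*

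*Proof.* For each $p\in\{1,2,4,\dots\}$ with $p<2s$, draw $64kp\lceil\ln n\rceil$ random sets, each containing every element independently with probability $1/(2p)$. The values of $p$ sum to less than $4s$, which gives the bound on the size.

Fix $B\subseteq A$ with $p/2<|A|\le p$ and $|B|\ge|A|/(2k)$. A set drawn for $p$ isolates from $A$ some element of $B$ with probability
$$\frac{|B|}{2p}\Big(1-\frac1{2p}\Big)^{|A|-1}\ge\frac{|B|}{4p}\ge\frac1{16k}.$$
So all these sets fail with probability at most $n^{-4p}$. There are at most $(2n)^p\le n^{2p}$ such pairs $(A,B)$, and $\sum_p n^{-2p}<1$. Hence, with positive probability, no pair fails. In that case the set $B$ of non-isolated elements of $A$ cannot have size $|A|/(2k)$ or more. ∎

Fix integers $k\ge2$ and $1\le q\le m$, and put
$$L=\lceil\log_k n\rceil,\qquad W=512k^2L\lceil\ln n\rceil,\qquad g=\lfloor q/W\rfloor.$$
Number the stops $0,\dots,n-1$ along the master order. For $1\le i\le L$, a *block of level $i$* is a class of stops $x$ with the same value of $\lfloor x/k^{L-i}\rfloor$. Blocks are intervals of the master order. Level $1$ has at most $k$ blocks, each block splits into at most $k$ blocks of the next level, and the blocks of level $L$ are single stops.

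**Definition 4.1.** A *$(k,q)$-system* is a set of permutations obtained as follows. If $g=0$, it consists of the master order alone. Otherwise, for each level, apply Lemma 4.1 to the blocks of that level with $s=2kg$. For each resulting set $F$, let the *zone* $Z_F$ be the union of the blocks in $F$. The permutation of $F$, read from $t$, lists $Z_F$ in the master order and then $N\setminus Z_F$ in the master order.

A $(k,q)$-system has at most $\max\{1,Wg\}\le q$ permutations, and it does not depend on $S$. A plan *contains* the system if each of these permutations is used by some bus. The other buses may use any permutations.

Two ideas here have earlier counterparts. Giving different permutations to processors so that they do not repeat each other's work appears in the Write-All algorithms of Anderson and Woll [1]. Descending through a hierarchy of intervals while following the heavy ones, as we do next, is familiar from data streams [5].

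**Lemma 4.2.** *Suppose that the plan contains a $(k,q)$-system. Let $S\subseteq N$, $R=E^*(S)$, and $r=5\rho W\frac mq R$. Then $S$ can be partitioned into layers $S_1,\dots,S_{2L}$, possibly empty, such that every $x\in S_i$ has a bus $\beta(x)$ with the following properties:*

1. *on the set $\{y\in S: y\preceq_{\beta(x)}x\}$, the order $\prec_{\beta(x)}$ agrees with the master order;*
2. *this set consists of an initial segment contained in $S_1\cup\dots\cup S_{i-1}$, followed by a set $P(x)\ni x$ with $\ell(P(x))\le r$.*

*Proof.* Every player is within distance $R$ of $t$. Applying (1) to optimal routes and then (2), we get
$$\ell(S)\le\rho\,\tau(S)\le2\rho mR. \tag{3}$$
If $g=0$, then $q<W$ and $\ell(S)\le r$. We can take $S_1=S$ and let $\beta(x)$ be a bus with the master order. So assume $g\ge1$, which implies $g\ge q/(2W)$.

For a block $I$, let $w(I)$ be the length of the path through $S\cap I$ in the master order, without the edge from $t$. Call $I$ *heavy* if $w(I)>2\rho mR/g$, and *light* otherwise. The paths of the blocks of one level are edge-disjoint parts of the path of length $\ell(S)$. By (3), each level therefore has fewer than $g$ heavy blocks. A light block satisfies
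$$\ell(S\cap I)\le R+2\rho mR/g\le r. \tag{4}$$

We build the layers in rounds, where round $i$ works at level $\min\{i,L\}$. Let $A_i$ be the set of blocks of that level that contain a player not yet assigned to a layer. Let $S_i$ consist of the players in those blocks of $A_i$ that are light and are isolated from $A_i$ by the family of that level. Since blocks are nested and are assigned as a whole, the layers are disjoint.

We claim that $|A_i|\le2kg$ in every round. We have $|A_1|\le k$. If the claim holds in round $i$, then at most $g$ blocks of $A_i$ are heavy and, by Lemma 4.1, at most $|A_i|/(2k)\le g$ are not isolated. So at most $2g$ blocks remain, and each contributes at most $k$ blocks to $A_{i+1}$. This proves the claim.

From round $L$ on, the blocks are single stops and none is heavy, so $|A_{i+1}|\le|A_i|/(2k)$. It follows that $|A_{2L}|\le n/(2k)^L<1$, and every player gets a layer.

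Finally, let $x\in S_i$ lie in the block $I\in A_i$. Choose $F$ in the family of that level with $F\cap A_i=\{I\}$, and let $\beta(x)$ be a bus with the permutation of $F$. Since $x\in Z_F$, all stops that precede $x$ on this bus lie in $Z_F$, which gives property 1.

The other blocks of $F$ are not in $A_i$, so their players belong to earlier layers. As $I$ is an interval, those who precede $x$ also precede all of $I$. Let $P(x)$ consist of the players of $I$ up to and including $x$. Property 2 now follows from (4). ∎

### 4.2. Simultaneous Games

In a Nash equilibrium, each layer adds at most $2r$ to the cost. For mixed equilibria we also use an inequality of McDiarmid and Reed [10] (see also [2]). Let $Z\ge0$ be a function of independent random variables $\xi_x$. Suppose that there are functions $Z^{(x)}$, not depending on $\xi_x$, with $0\le Z-Z^{(x)}\le1$ and $\sum_x(Z-Z^{(x)})\le aZ$. Then, for all $u>0$,
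$$\Pr[Z\ge\mathbb EZ+u]\le\exp\Big(-\frac{u^2}{2a(\mathbb EZ+u)}\Big). \tag{5}$$

**Theorem 4.3.** *If the plan contains a $(2,q)$-system, then for every $S\subseteq N$, every pure or mixed Nash equilibrium satisfies*
$$\mathbb E[E(\sigma)]=O\Big(\rho\,\frac mq\log^3 n\Big)\,E^*(S).$$

*Proof.* We use Lemma 4.2 with $k=2$. If $R=0$, all costs vanish, so assume $R>0$. Let
$$T_j(x)=\ell_j\big(\{y\in S: y\prec_j x,\ \sigma_y=j\}\cup\{x\}\big)$$
be the cost that $x$ would have on bus $j$, and let $\mu_x$ be her expected cost in the equilibrium. Then $\mu_x\le\mathbb E\,T_j(x)$ for every $j$, with equality if $x$ uses $j$ with positive probability.

We show by induction on $i$ that $\mu_x\le2ir$ for $x\in S_i$. Let $j=\beta(x)$, and consider the initial segment of Lemma 4.2. If none of its players uses $j$ with positive probability, then $T_j(x)\le\ell(P(x))\le r$ almost surely.

Otherwise, let $y$ be the last player of the segment who does. Almost surely, the set defining $T_j(x)$ is contained in the union of $P(x)$ and the set defining $T_j(y)$. By monotonicity and the triangle inequality,
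$$T_j(x)\le T_j(y)+d(y,t)+\ell(P(x))\le T_j(y)+2r.$$
Taking expectations gives $\mu_x\le\mu_y+2r$. Since $y$ lies in an earlier layer, the induction is complete. Thus every player has expected cost at most
$$\mu:=4Lr=O\Big(\rho\,\frac mq\log^3 n\Big)R,$$
which proves the theorem for pure equilibria.

For mixed equilibria, let $Z_j=\ell_j(\sigma^{-1}(j))/(4R)$ and $z=\mu/(4R)$. If bus $j$ is ever used, its length is at most $T_j(y)$, where $y$ is the $\prec_j$-last player who uses it with positive probability. Hence $\mathbb EZ_j\le z$.

For a passenger $x$ of bus $j$, let $e_x\le2R$ be the length of the edge that leaves $x$ towards $t$ on the route. Removing $x$ shortens the route by an amount between $0$ and $2e_x$, and the values $e_x$ sum to the length of the route. So (5) applies to $Z_j$ with $a=2$, and
$$\Pr[Z_j\ge z+u]\le e^{-u/8}\qquad\text{for all }u\ge z.$$
With $u_0=z+8\ln m$, a union bound gives
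$$\mathbb E\max_jZ_j\le z+u_0+\int_{u_0}^\infty m\,e^{-u/8}\,du\le2z+8\ln m+8.$$
Therefore $\mathbb E[E(\sigma)]\le2\mu+32(1+\ln m)R$, and the result follows because $m\le n$. ∎

### 4.3. Sequential Games

The previous argument fails in the sequential game. When $x$ deviates to $\beta(x)$, players of earlier layers who have not moved yet may follow her, as in the lower bound of [14]. We limit this reaction by an induction that covers all subgames, including those off the equilibrium path.

Fix a plan containing a $(k,q)$-system, a set $S$ with the layers of Lemma 4.2, an order of moves, and an SPE. A *history* $h$ specifies arbitrary choices for an initial segment of the order of moves. Let $\bar h$ be the outcome reached from $h$ when the remaining players follow the SPE. Define the *load* of layer $i$ as
$$\mathrm{load}_i(h)=\max_j\ \tau(\{x\in S_i:\ x\text{ has chosen bus }j\text{ in }h\}).$$
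Loads do not decrease when a history is extended.

Put $\alpha=16\rho$. For $b\ge1$, call $h$ *$(b,i)$-bounded* if $\mathrm{load}_p(h)\le b\,\alpha^pr$ for all $1\le p\le i$.

**Lemma 4.4.** *For every $1\le i\le 2L$, every $b\ge1$, and every history $h$:*

*(a) if $h$ is $(b,i-1)$-bounded, then each $x\in S_i$ who has not moved in $h$ has $c_x(\bar h)\le\frac12b\,\alpha^ir$;*

*(b) if $h$ is $(b,i)$-bounded, then $\bar h$ is $(2b,i)$-bounded.*

*Proof.* We use induction on $i$, for all $b$ and $h$ at once. Statement (b) is vacuous for $i=0$. Assume that it holds for $i-1$.

For (a), let $h'$ be the history just before $x$ moves on the way from $h$ to $\bar h$. Let $h''$ extend $h'$ by $x$ choosing $\beta(x)$. By induction, $\bar h$ is $(2b,i-1)$-bounded, and hence so is $h'$. The same holds for $h''$, because the move of $x\in S_i$ does not change the loads of earlier layers. A second use of the induction hypothesis shows that $\overline{h''}$ is $(4b,i-1)$-bounded.

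Let $Q$ consist of $x$ and the passengers who precede her on $\beta(x)$ in $\overline{h''}$. By Lemma 4.2, this bus visits $Q$ in the master order, and $Q\setminus P(x)$ lies in the layers before $S_i$. Subgame perfection at $h'$, together with (2) and (1), gives
$$\begin{aligned}
c_x(\bar h)&\le c_x(\overline{h''})=\ell(Q)\\
&\le\rho\Big(\tau(P(x))+\sum_{p=1}^{i-1}\mathrm{load}_p(\overline{h''})\Big)\\
&\le\rho r\Big(2+4b\sum_{p=1}^{i-1}\alpha^p\Big)
\le4b\rho r\sum_{p=0}^{i-1}\alpha^p
\le8b\rho\,\alpha^{i-1}r=\tfrac12b\,\alpha^ir.
\end{aligned}$$

For (b), the layers before $S_i$ are covered by induction. Fix a bus $j$. The players of $S_i$ who chose $j$ in $h$ have a tour through $t$ of length at most $b\alpha^ir$. Those who choose $j$ after $h$, if there are any, all lie on the route of the $\prec_j$-last of them. By (a) and (1), they also have a tour of length at most $b\alpha^ir$. Subadditivity of $\tau$ gives $\mathrm{load}_i(\bar h)\le2b\alpha^ir$. ∎

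The cost now grows exponentially with the number of layers, so we take a larger $k$ to have fewer of them.

**Theorem 4.5.** *Let $u=\sqrt{\log n\cdot\log(16\rho)}$ and $k=2^{\lceil u\rceil}$. If the plan contains a $(k,q)$-system, then for every $S\subseteq N$ and every order of moves, every SPE outcome satisfies*
$$E(\sigma)\le\frac mq\,2^{O(u)}\,E^*(S).$$

*Proof.* The empty history is $(1,i)$-bounded for every $i$. By Lemma 4.4(a),
$$E(\sigma)\le\alpha^{2L}r=5\rho W(16\rho)^{2L}\,\frac mq\,E^*(S).$$
Since $L\le1+(\log n)/u$, we have $(16\rho)^{2L}\le(16\rho)^2\,2^{2u}$. Since $\rho\le n$, we have $\log(16\rho)=O(u)$. Finally, $W=O(k^2\log^2n)=2^{O(u)}$. ∎

One plan can provide both guarantees.

**Corollary 4.6.** *For every network and all $1\le q\le m\le n$, there is a $q$-plan $\Pi$ with*
$$\mathrm{PoA}(E,\Pi)=O\Big(\frac mq\log^5n\Big)\qquad\text{and}\qquad\mathrm{SPoA}(E,\Pi)\le\frac mq\,2^{O(\sqrt{\log n\log\log n})}.$$
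*For tree metrics, the bounds improve to $O(\frac mq\log^3n)$ and $\frac mq\,2^{O(\sqrt{\log n})}$. The bounds on the PoA also hold for mixed equilibria.*

*Proof.* Take $k$ as in Theorem 4.5. If $q=1$, both the $(2,1)$-system and the $(k,1)$-system consist of the master order, which we give to every bus. If $q\ge2$, use a $(2,\lfloor q/2\rfloor)$-system together with a $(k,\lfloor q/2\rfloor)$-system, and let the remaining buses repeat one of their permutations. Now apply Theorems 4.3 and 4.5, with $\rho=O(\log^2n)$ in general and $\rho=1$ for tree metrics. ∎

## 5. Conclusion and Future Work

We have studied metric transportation games in which the operator chooses the permutations before knowing the players. For the egalitarian function, this choice alone makes the Price of Anarchy polylogarithmic and the Sequential Price of Anarchy subpolynomial in the number of stops. Many distinct permutations are necessary for this, and the functions $D$ and $U$ admit no comparable guarantee.

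Our bounds for $E$ do not match exactly. For $\log n\le m\le n^{1/4}$, the best guarantee on the PoA lies between $(\log n)^{1/2-o(1)}$ and $O(\log^5n)$. The main question that we leave open is whether the SPoA can also be made polylogarithmic, or whether sequential play remains more costly than simultaneous play under the best plan.

## References

[1] R. J. Anderson, H. Woll, Algorithms for the certified Write-All problem, SIAM J. Comput. 26 (1997) 1277–1283.

[2] S. Boucheron, G. Lugosi, P. Massart, On concentration of self-bounding functions, Electron. J. Probab. 14 (2009) 1884–1899.

[3] G. Christodoulou, E. Koutsoupias, A. Nanavati, Coordination mechanisms, Theoret. Comput. Sci. 410 (2009) 3327–3336.

[4] G. Christodoulou, A. Sgouritsa, Designing networks with good equilibria under uncertainty, in: Proc. SODA, 2016. arXiv:1503.03392.

[5] G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms 55 (2005) 58–75.

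[6] A. De Bonis, L. Gąsieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, SIAM J. Comput. 34 (2005) 1253–1270.

[7] D. Fotakis, L. Gourvès, J. Monnot, Selfish transportation games, in: Proc. SOFSEM, 2017.

[8] A. Gupta, M. T. Hajiaghayi, H. Räcke, Oblivious network design, in: Proc. SODA, 2006.

[9] J. Komlós, A. G. Greenberg, An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels, IEEE Trans. Inform. Theory 31 (1985) 302–306.

[10] C. McDiarmid, B. Reed, Concentration for self-bounding functions and an inequality of Talagrand, Random Structures Algorithms 29 (2006) 549–557.

[11] R. Paes Leme, V. Syrgkanis, É. Tardos, The curse of simultaneity, in: Proc. ITCS, 2012.

[12] L. K. Platzman, J. J. Bartholdi III, Spacefilling curves and the planar travelling salesman problem, J. ACM 36 (1989) 719–737.

[13] V. Ravindran Vijayalakshmi, M. Schröder, T. Tamir, Scheduling games with machine-dependent priority lists, arXiv:1909.10199, 2019.

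[14] F. J. M. da Silva, F. K. Miyazawa, I. V. F. Romero, R. C. S. Schouery, Tight bounds for the Price of Anarchy and Stability in sequential transportation games, arXiv:2007.08726, 2020.
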